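\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{times}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hell}{\hat{\ell}}
\newcommand{\ExpThree}{\texttt{Exp3}}
\newcommand{\pair}{\texttt{Pair-Exp3}}
\newcommand{\ladder}{\texttt{Ladder-Exp3}}

\title{Own Loss Now, Other Losses Later:\\ The Minimax Regret of Adversarial Bandits with Late Reports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $K$-armed bandit problem with an oblivious adversary when the learner, besides observing its own loss, receives late reports on the losses of all arms. Over $T$ rounds, immediate bandit feedback alone gives regret $\sqrt{KT}$, and reports delayed by $d$ rounds alone give $\sqrt{dT\log K}$. We show that with both, the minimax regret is $\sqrt{T}+\min\{d,\sqrt{Kd}\}$ up to logarithmic factors, so the horizon multiplies neither the delay nor the number of arms. More generally, we determine the minimax regret, up to logarithmic factors, for \emph{every} schedule of reports, where the delays may depend on the round and the arm and may be infinite. It is $\sqrt{T}+\rho$, where $\rho$ is the least $r$ with $\sum_{i:\sigma_i>r}\sigma_i\le r^2$, and $\sigma_i$ is the largest number of reports on arm $i$ that are missing at one time. A single algorithm attains this rate without knowing the schedule. It also allows the learner's own loss to be delayed, and it adapts to the data: the horizon can be replaced with the loss of the best arm, and the number of missing reports with the loss they hide. Finally, we show that against an adaptive adversary the two kinds of feedback together are, up to logarithmic factors, no more useful than the better one alone.
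\end{abstract}

\section{Introduction}

A decision maker often learns how its own choice fared well before it learns how the alternatives would have fared. A router measures the latency of the path it used, and receives statistics about other paths later. A classifier is told at once whether its answer was accepted, while the true label, which determines the loss of every competing classifier, comes from a slow review. This paper determines how much such late information is worth.

We work with $K$ arms, $T$ rounds and an oblivious adversary. Each kind of feedback is well understood in isolation. With immediate bandit feedback the minimax regret is of order $\sqrt{KT}$ \citep{ACFS02,AB09}. If the whole loss vector is revealed, but only after $d$ rounds, it is of order $\sqrt{(d+1)T\log K}$ \citep{WO02}. \citet{JGS13} described the general pattern: delay enters the regret additively for stochastic losses and multiplicatively for adversarial ones. For delayed bandit feedback, \citet{CGM19}, \citet{TCS19} and \citet{ZS20} established the rate $\sqrt{KT}+\sqrt{D\log K}$, where $D$ is the sum of the delays. \citet{GJ20} gave a short analysis of \ExpThree{} in this setting, as well as bounds that depend on the observed losses. Later work covers arm-dependent delays \citep{HC22}, structured bandits \citep{HZLRC23} and convex losses \citep{RAR26}. For linear losses, the delay term in all these bounds accumulates over the horizon.

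Less is known when feedback arrives at two speeds. In the literature on side observations \citep{MS11}, the extra losses arrive together with the learner's own. The full-information model of \citet{HC22} has the same reports as ours, but no separate bandit feedback. The closest model is that of cooperative bandits \citep{CGM19,BM19}, where an agent sees its own loss at once and the losses of other agents after a delay. There, the bound of \citet{CGM19} for messages of age up to $d$ again contains $\sqrt{dT\log K}$. For immediate bandit feedback combined with delayed full information, the best guarantee we know of is $\min\{\sqrt{KT},\sqrt{(d+1)T\log K}\}$, obtained by ignoring one of the two.

Our starting point is the form of the delay term in the data-dependent bound of \citet{GJ20}. It is a sum of products $\bE[\ell_{s,A_t}\ell_{t,A_t}]$ of two losses of \emph{the same} randomly chosen arm. In other words, delay is costly when the losses of a typical arm are correlated over time. A learner needs very little feedback to profit from such correlations, since it can draw an arm and watch it for a while. We show that this profit can be made to exceed the cost of the delay.

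\subsection{Contributions}

Let $\sigma_i$ be the largest number of reports on arm $i$ that are missing at one time, and let
\begin{equation}\label{eq:rho}
\rho=\min\Big\{r\ge0:\ \sum_{i:\sigma_i>r}\sigma_i\le r^2\Big\}.
\end{equation}
In the first two items, the learner observes its own loss immediately.
\begin{itemize}
\item If the reports are at most $d$ rounds late, a simple algorithm has regret at most $10\sqrt{T\log K}+6d\log K$ (Section~\ref{sec:pair}). Thus the delay is additive although the losses are adversarial. For $K=d=\sqrt T$ the regret is $O(\sqrt T\log T)$, whereas either kind of feedback alone forces $\Omega(T^{3/4})$.
\item Our main result covers every schedule of reports. An algorithm that does not know the schedule has regret
\[
O\big(\sqrt{T\log K}+\rho\log(K)\log(KT)\big),
\]
and every algorithm, even one that knows the schedule, has regret $\Omega(\min\{T,\sqrt{T\log K}\}+\rho)$ (Sections~\ref{sec:ladder} and~\ref{sec:lower}). Full information ($\rho=0$) and pure bandit feedback ($\rho\approx\sqrt{KT}$ for $K<T$) are the extreme cases. In between, for example, publishing the past losses just $K$ times, at regular intervals, gives $\rho\le\sqrt T$ and hence the full-information rate up to logarithmic factors.
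\item The same algorithm allows the learner's own loss to be delayed, and it adapts to the data (Theorem~\ref{thm:main}). Up to logarithmic factors, the quantity $KT+D$ of delayed bandits becomes at most $T+D+\sum_i\sigma_i$. So the delays of the learner's own losses are summed over time, while the delays of the reports matter only through their peak backlog. Similarly, the total loss of all arms in the bound of \citet{GJ20} is replaced with the sum of their peak unreported losses.
\item Against an adaptive adversary, with report delay $d$, the regret is $\Omega(\sqrt{\min\{K,d+1,T\}\,T})$ (Theorem~\ref{thm:adaptive}). The improvement therefore depends on the adversary being oblivious.
\end{itemize}
The analysis rests on two ideas.
\begin{itemize}
\item We run two-armed bandit algorithms, which we call duels, on randomly drawn arms. They have negative regret relative to the distribution the arms were drawn from, and this cancels the error caused by stale information. Regret relative to an average of the arms was studied by \citet{EKMW08}, and \citet{BGIKM23} showed that being told in advance which of two candidates is better gives regret independent of $T$. A duel plays the role of such a hint, using only past bandit feedback.
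\item For general schedules, the weight of an arm moves by small steps, and only after its relative loss has moved by much more than our uncertainty about it. Each step causes a small error, but it also certifies that a duel with this arm would have earned a larger amount. Keeping a sampled arm while the weights change is an idea from low-switching algorithms \citep{GVW10}, and the slow decay of our small weights imitates the log-barrier \citep{FLLST16}.
\end{itemize}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $[u,t)=\{u,\dots,t-1\}$ and $x^+=\max\{x,0\}$. Indicators are denoted by $\mathbb{I}[\cdot]$, and logarithms are natural. The letters $c$ and $C$ stand for positive universal constants that may change from line to line.

\section{Problem formulation}\label{sec:problem}

There are $K\ge2$ arms. Before the game, the adversary fixes loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ and a \emph{schedule}, which consists of \emph{own delays} $d_t$ and \emph{report delays} $d_{t,i}$ with values in $\{0,1,\dots\}\cup\{\infty\}$. In round $t$ the learner selects an arm $A_t$, possibly at random. It receives two kinds of feedback:
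\begin{itemize}
\item its own loss $(t,\ell_{t,A_t})$, at the end of round $t+d_t$;
\item for each $i\in[K]$, the report $(t,i,\ell_{t,i})$, at the end of round $t+d_{t,i}$.
\end{itemize}
With $L^\star=\min_i\sum_{t=1}^T\ell_{t,i}$, the regret is
\[
R_T=\sum_{t=1}^T\bE[\ell_{t,A_t}]-L^\star .
\]
The minimax regret $R_T^\star$ of a schedule is the infimum, over algorithms that know this schedule, of the supremum of $R_T$ over loss sequences. If all $d_{t,i}=\infty$, we recover the delayed bandit problem.

\paragraph{Definitions.}
The rounds whose own loss, or whose report on arm $i$, is missing in round $t$ form the sets
\[
O_t=\{s<t: s+d_s\ge t\},\qquad O_{t,i}=\{s<t:s+d_{s,i}\ge t\}.
\]
These sets are deterministic, and the learner knows them in round $t$. Let $\tau_t=|O_t|$, $\tau^\star=\max_{t\le T}\tau_t$ and $D=\sum_{t=1}^T\tau_t$, so that $D\le\sum_t d_t$. The \emph{peak backlog} and the \emph{peak unreported loss} of arm $i$ are
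\[
\sigma_i=\max_{t\le T}|O_{t,i}|,\qquad P_i=\max_{t\le T}\sum_{s\in O_{t,i}}\ell_{s,i}\le\sigma_i .
\]
If all report delays equal $d<T$, then $\sigma_i=d$ and \eqref{eq:rho} gives $\rho=\min\{d,\sqrt{Kd}\}$.

\paragraph{Duels.}
A \emph{duel} with step size $\gamma$ is delayed \ExpThree{} with two options, run on a set of rounds $S$. It uses no reports. Let $a_{t,j}\in[0,1]$ be the loss of option $j\in\{1,2\}$. In round $t\in S$ the duel selects option $j$ with probability
\[
p_{t,j}\propto\exp\Big(-\gamma\sum_{s\in (S\cap[1,t))\setminus O_t}\hat a_{s,j}\Big),
\qquad\text{where}\quad
\hat a_{s,j}=\frac{a_{s,j}\,\mathbb{I}[j\text{ is selected in round }s]}{p_{s,j}} .
\]
The next lemma follows from the argument of \citet[Theorem~3.1]{GJ20}. We give the proof in Appendix~\ref{app:duel}.

\begin{lemma}\label{lem:duel}
Let $S$ and the losses $a_{t,j}$ be fixed, and put $\bar a_j=\sum_{t\in S}a_{t,j}$. The expected total loss of the duel is at most
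\[
-\frac1\gamma\log\frac{e^{-\gamma\bar a_1}+e^{-\gamma\bar a_2}}{2}+\gamma\sum_{t\in S}(1+\tau_t)(a_{t,1}+a_{t,2}).
\]
The first term is at most $\min\{\bar a_1,\bar a_2\}+1/\gamma$.
\end{lemma}

\section{The \pair{} Algorithm}\label{sec:pair}

We first show the cancellation in its simplest form. Suppose that all report delays are at most a known integer $d\ge1$. Split the rounds into consecutive blocks of length $d$ (the last may be shorter), and let $L_n\in[0,d]^K$ be the total loss vector of block $n$. This vector is known when block $n+2$ begins. At the start of block $n$, \pair{} computes
\[
q_{n,i}\propto\exp\big(-\eta(L_{n-2,i}+L_{n-4,i}+\cdots)\big)
\]
and draws two arms $I_n,J_n$ independently from $q_n$. Throughout the block it runs a fresh duel between $I_n$ and $J_n$ with step size $\gamma=6\eta$.

\begin{theorem}\label{thm:pair}
If $0<\eta\le1/(3d)$, then \pair{} satisfies
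\[
R_T\le\frac{2\log K}{\eta}+12\eta(T+D).
\]
\end{theorem}

\begin{proof}
The distributions $q_n$ are deterministic. Let $V_n$ be the variance of $L_{n,I}$ for $I\sim q_n$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\log\sum_i q_{n,i}e^{-\eta L_{n,i}}\le-\eta\,q_n^\top L_n+\eta^2V_n .
\]
The left-hand side telescopes over the even blocks and over the odd blocks. This gives the usual variance bound for exponential weights \citep[cf.][]{CMS07},
\begin{equation}\label{eq:hedge}
\sum_n q_n^\top L_n-L^\star\le\frac{2\log K}{\eta}+\eta\sum_nV_n .
\end{equation}
The last term can be of order $\eta dT$, and it is the term that the duels remove.

In block $n$, the first term of Lemma~\ref{lem:duel} equals
\[
\frac{L_{n,I_n}+L_{n,J_n}}2-\frac1\gamma\log\cosh\frac{\gamma(L_{n,I_n}-L_{n,J_n})}{2}.
\]
The argument of $\cosh$ has absolute value at most $3\eta d\le1$, and $\log\cosh x\ge x^2/3$ for $|x|\le1$. Also, $\bE[(L_{n,I_n}-L_{n,J_n})^2]=2V_n$. The expectation of the display is therefore at most $q_n^\top L_n-\gamma V_n/6=q_n^\top L_n-\eta V_n$. Summing over the blocks,
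\[
\sum_{t=1}^T\bE[\ell_{t,A_t}]\le\sum_nq_n^\top L_n-\eta\sum_nV_n+2\gamma(T+D).
\]
Adding \eqref{eq:hedge} finishes the proof.
\end{proof}

\begin{corollary}
With $\eta=\min\big\{1/(3d),\sqrt{\log(K)/(6(T+D))}\big\}$, \pair{} satisfies
\[
R_T\le10\sqrt{(T+D)\log K}+6d\log K .
\]
\end{corollary}

\section{Adapting to the schedule and the data}\label{sec:ladder}

\pair{} waits for complete blocks, so it cannot handle reports that never arrive. It also makes no attempt to estimate unreported losses, which is needed to improve $d$ to $\sqrt{Kd}$. We now describe \ladder{} (Algorithm~\ref{alg}), which removes both limitations and needs no information about the schedule. Throughout,
\[
\eps=10^{-3},\qquad \Lambda=4+\log(KT^3).
\]

The algorithm has two parts. The \emph{ladder} maintains weights $w_i$ with $\sum_iw_i\le1$ and a distribution $q_t\propto w$. The \emph{duels} try to improve on $q_t$. In round $t$ we draw a fair coin $c_t\in\{0,1\}$ and, independently, an arm $B_t\sim q_t$. If $c_t=1$ we play $B_t$, and otherwise the round is given to the duels. The ladder uses only the reports and the rounds with $c_t=1$, the latter through
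\[
b_t=2c_t\ell_{t,B_t},\qquad \hell_{t,i}=\frac{b_t\,\mathbb{I}[B_t=i]}{q_{t,i}} .
\]
These are unbiased estimates of $m_t=q_t^\top\ell_t$ and of $\ell_{t,i}$. In particular, nothing that happens in a duel affects the ladder.

\paragraph{Phases and epochs.}
The algorithm runs in \emph{phases}. Each phase has a scale $r$, which doubles from one phase to the next. Besides its weight, arm $i$ has a \emph{level} $\theta_i\ge0$. We write
\[
v_i=\max\{w_i,\theta_i\},\qquad g_i=v_i/w_i,\qquad \Delta_i=8rg_i/\eps .
\]
Every assignment to $w_i$ ends the current \emph{epoch} of arm $i$ and opens another. We identify an epoch with the interval of rounds played during it, which is empty if $w_i$ is assigned again within the same round. All the quantities above are constant during an epoch $E$, and we denote their values by $w_E$, $\Delta_E$, and so on.

\paragraph{Estimates.}
At the beginning of round $t$, let $[u,t)$ be the rounds played so far in the current epoch of arm $i$. The advantage of the arm in this epoch, and our estimate of it, are
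\[
Y_i=\sum_{s\in[u,t)}(b_s-\ell_{s,i}),\qquad
\hat Y_i=\sum_{s\in[u,t)\setminus O_t}b_s-\sum_{s\in[u,t)\setminus O_{t,i}}\ell_{s,i}-\hat P_i .
\]
Here $\hat P_i$ estimates the unreported loss. It is defined together with an \emph{alarm}, which signals that the estimate may be too inaccurate.
\begin{itemize}
\item If $v_i<2\Lambda/r$, the arm is \emph{light}. We set $\hat P_i=0$, and the arm raises an alarm if $|O_{t,i}|>r$.
\item Otherwise the arm is \emph{heavy}. We set $\hat P_i=\sum_{s\in([u,t)\cap O_{t,i})\setminus O_t}\hell_{s,i}$, and the arm raises an alarm if $\hat P_i>2r^2g_iv_i/\Lambda$.
\end{itemize}
Finally, let $\hat V_t=\sum_{s\in[1,t)\setminus O_t}(1+\tau_s)b_s$.

\begin{algorithm}[t]
\KwIn{Number of arms $K$, horizon $T$.}
\textbf{Initialization:} $r\gets1$; $w_i\gets1/K$ and $\theta_i\gets0$ for all $i$.\;
\For{$t=1,\dots,T$}{
 \If{$t>1$}{
  \For{$i\in[K]$}{
   \lIf{arm $i$ raises an alarm}{set both $w_i$ and $\theta_i$ to $2\max\{v_i,\Lambda/r\}$ \ (\emph{lift})}
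   \lElseIf{$\hat Y_i\ge(1-3\eps)\Delta_i$}{$w_i\gets e^{\eps}w_i$ \ (\emph{step up})}
   \lElseIf{$\hat Y_i\le-(1+3\eps)\Delta_i$}{$w_i\gets e^{-\eps}w_i$ \ (\emph{step down})}
  }
  \If{$\sum_i\theta_i>1/\Lambda$ or $\tau_t>r$ or $\hat V_t>r^2\log K$}{
   Discard this round's lifts and steps, and start a new phase:\;
   $r\gets2r$; $w_i\gets1/K$ and $\theta_i\gets0$ for all $i$.\;
  }
  \lWhile{$\sum_iw_i>1$}{halve every weight with $w_i\ge2\theta_i$ \ (\emph{sweep})}
 }
 $q_t\gets w/\sum_iw_i$. Stop the running duel if its epoch has ended.\;
 \If{no duel is running}{
  Let $W^{\rm old}$ be the total weight of the current epochs that began before round $t$.\;
  Select at most one of the other current epochs, taking $E$ with probability $w_E/(1-W^{\rm old})$.\;
  If an epoch of arm $i$ is selected, start a duel for it with step size $1/r$ and the options ``play $i$'' and ``play a fresh draw from the current distribution $q$''.\;
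 }
 Draw a fair coin $c_t$ and $B_t\sim q_t$.\;
 \lIf{$c_t=1$}{play $B_t$}
 \lElse{let the running duel play; if there is none, play a fresh draw from $q_t$}
}
\caption{\ladder.}\label{alg}
\end{algorithm}

\paragraph{Interpretation.}
While $w_i\ge\theta_i$, the ladder is a lazy version of exponential weights with a step size of order $1/r$. Below the level $\theta_i$ the thresholds $\Delta_i$ grow, because an arm that is sampled less often is estimated less accurately. A lift gives additional exploration to an arm whose reports have fallen behind. The sweeps keep the total weight at most one, so that each epoch $E$ can be given a duel with probability exactly $w_E$.

\subsection{Analysis}

Let $\cF_t$ be the $\sigma$-field generated by $(c_s,B_s)_{s<t}$. All the computations of the ladder in round $t$ are $\cF_t$-measurable. This includes the scale $r_t$ and the weights $w_{t,i}$ with which round $t$ is played. The first lemma, proved in Appendix~\ref{app:accuracy}, shows that the alarms work as intended.

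\begin{lemma}[Accuracy]\label{lem:accuracy}
There is a random round $\zeta\in\{2,\dots,T+1\}$ with $\{t<\zeta\}\in\cF_t$ and $\bP(\zeta\le T)\le1/T$ such that the following hold for every arm $i$ at the beginning of every round $1<t<\zeta$.
\begin{itemize}
\item[(a)] If the arm raises no alarm and $\tau_t\le r$, then $|\hat Y_i-Y_i|\le\eps\Delta_i$.
\item[(b)] If the arm raises an alarm, then $\sigma_i>r$ and $2\max\{v_i,\Lambda/r\}\le4\Lambda\max\{r,P_i\}/r^2$.
\end{itemize}
\end{lemma}

The regret bound is stated in terms of a data-dependent version of \eqref{eq:rho},
\[
\tilde\rho=\inf\Big\{r>0:\ \frac{4\Lambda^2}{r^2}\sum_{i:\sigma_i>r}\max\{r,P_i\}\le1\Big\}.
\]
The expression in the condition is non-increasing in $r$.

\begin{theorem}[Adapting to the schedule and the data]\label{thm:main}
For every schedule and every loss sequence, \ladder{} satisfies
\[
R_T\le C\sqrt{\min\{T+D,\ (1+\tau^\star)L^\star\}\log K}+C(1+\tau^\star+\tilde\rho)\log K .
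\]
Moreover,
\begin{equation}\label{eq:rhotilde}
\tilde\rho\le\min\Big\{\max_i\sigma_i,\quad 2\Lambda\rho,\quad 4\Lambda^2K+2\Lambda\sqrt{\textstyle\sum_iP_i}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
If the learner's own loss is immediate, the theorem gives $R_T\le C\sqrt{L^\star\log K}+C(1+\max_i\sigma_i)\log K$. This bound does not involve $T$ and is logarithmic in $K$, so the arms may be the policies of a large class. In general, $\rho^2\le\sum_i\sigma_i$. Also $(\tau^\star)^2\le2D$, because $\tau_t$ increases by at most one per round. Hence the regret is at most $\sqrt{T+D+\sum_i\sigma_i}$ up to logarithmic factors. If no report ever arrives, $P_i$ is at most the total loss of arm $i$, and we recover the bound of \citet{GJ20} in terms of $L^\star$ and the total loss of all arms, up to logarithmic factors and an additive term linear in $K$.
\end{remark}

For the proof, we consider only the rounds $t<\zeta$. That is, we cut the last phase and its epochs at the beginning of round $\zeta$, before any update. In the next two lemmas we fix one phase, and sums over $t$ and $E$ range over its rounds and over the epochs of all arms in it. An epoch is \emph{complete} if it ends with a step up or a step down that is not discarded. Every other epoch ends with a lift, with a sweep, or with the end of the phase. For an epoch $E$ of arm $i$, let $Y_E=\sum_{t\in E}(b_t-\ell_{t,i})$. Define
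\[
\Gamma=\frac{8r}{\eps^2},\qquad
Q=\sum_{E\text{ complete}}w_E\Delta_E,\qquad
Q'=\sum_{E\text{ not complete}}w_E\Delta_E,\qquad
Z=\sum_Ew_EY_E .
\]
Note that $\Delta_E=\eps\Gamma g_E$ and $w_E\Delta_E=\eps\Gamma v_E$. Since $q_t$ is proportional to the weights,
\begin{equation}\label{eq:Z}
Z=\sum_t\Big(\sum_iw_{t,i}\Big)(b_t-m_t).
\end{equation}
The quantity $Q$ measures how much the ladder moves, and it can be linear in $T$. We show that the ladder loses $O(\eps Q)$, while the duels gain about $Q/8$.

\begin{lemma}[Loss of the ladder]\label{lem:ladder}
For every arm $i$,
\[
\sum_t(b_t-\ell_{t,i})+\eps Q'\le\Gamma(\log K+50)+12Z+72\eps Q .
\]
\end{lemma}

\begin{proof}
\emph{The advantage in one epoch.}
Consider a non-empty epoch at the beginning of its last round. Either it has just been opened, or it has survived the tests of that round. In the latter case there was no alarm and no new phase, so Lemma~\ref{lem:accuracy}(a) applies. In both cases its advantage so far lies between $-(1+4\eps)\Delta_E$ and $(1-2\eps)\Delta_E$. One more round changes the advantage by at most $2\le\eps\Delta_E$. Therefore every epoch satisfies
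\begin{equation}\label{eq:range}
-(1+5\eps)\Delta_E\le Y_E\le(1-\eps)\Delta_E .
\end{equation}
Applying Lemma~\ref{lem:accuracy}(a) at the time of a step gives, in addition,
\begin{equation}\label{eq:steps}
Y_E\ge(1-4\eps)\Delta_E\ \text{ for a step up},\qquad Y_E\le-(1+2\eps)\Delta_E\ \text{ for a step down}.
\end{equation}

We record three more facts. First, $g_i\le T$ at all times. Indeed, $g_i$ increases only at a step down, and then $8rg_E/\eps\le-Y_E\le T$, so its new value is at most $e^\eps g_E\le T$. Second, each lift at least doubles a level, and the levels sum to at most $1/\Lambda$. Hence the new levels $\theta'$ of all lifts in the phase satisfy
\begin{equation}\label{eq:lifts}
\sum_{\text{lifts}}\theta'\le2/\Lambda .
\end{equation}
Third, let $H$ be the sum, over all sweeps, of the weights being halved (measured before halving). In a sweep the total weight exceeds $1$, and the arms that are not halved have total weight at most $2/\Lambda\le1/2$. So there are at most $2H$ sweeps.

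The values $v_E$ sum to $H$ over the epochs ended by sweeps. Over the epochs ended by lifts they sum to at most $1/\Lambda$, by \eqref{eq:lifts} and $v_E\le\theta'/2$. Over the last epochs of the phase they sum to at most $1+1/\Lambda$. Thus
\begin{equation}\label{eq:Qprime}
Q'\le\eps\Gamma(H+2).
\end{equation}

\emph{Two potentials.}
To an arm in state $(w,\theta)$, with $v=\max\{w,\theta\}$ and $g=v/w$, we assign
\[
h=\Gamma\big(\log(Kv)+1-g\big),\qquad \phi=\Gamma v(1-\log g).
\]
For fixed $\theta$, their derivatives with respect to $\log w$ are $\Gamma g$ and $\Gamma v$, respectively. During a step, $\log w$ changes by $\eps$, and $g$ and $v$ stay within a factor $e^{\eps}$ of their initial values. Let $\delta h$ and $\delta\phi$ denote the changes caused by the update that ends an epoch $E$. By \eqref{eq:range} and \eqref{eq:steps}, a step up satisfies
\[
\delta h\ge e^{-\eps}\Delta_E\ge Y_E,\qquad
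\delta\phi\le e^{\eps}w_E\Delta_E\le w_EY_E+6\eps w_E\Delta_E,
\]
and a step down satisfies
\[
\delta h\ge-e^{\eps}\Delta_E\ge Y_E,\qquad
\delta\phi\le-e^{-\eps}w_E\Delta_E\le w_EY_E+6\eps w_E\Delta_E .
\]
We always have $\phi\ge-\Gamma\theta\log T$, because $g\le T$ and because $g>1$ implies $v=\theta$. A lift to the level $\theta'\ge2v_E$ therefore satisfies
\[
\delta h\ge\Gamma(\log2+g_E-1)\ge\Delta_E\ge Y_E,\qquad
\delta\phi\le\Gamma\theta'\big(1+\tfrac12\log T\big).
\]
When a weight is halved, $g=1$ both before and after, so
\[
\delta h=-\Gamma\log2\ge Y_E-\Gamma,\qquad \delta\phi=-\Gamma w_E/2 .
\]

\emph{Summing the changes of $h$.}
Initially $h=0$. In the last epoch $E$ of arm $i$ we have $v_E\le1$, and so $h+Y_E\le h+\eps\Gamma g_E\le\Gamma(\log K+1)$. Adding the inequalities for $\delta h$ over the earlier epochs of this arm gives
\begin{equation}\label{eq:height}
\sum_t(b_t-\ell_{t,i})\le\Gamma(\log K+1+2H).
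\end{equation}

\emph{Summing the changes of $\phi$.}
The sum of $\phi$ over all arms starts at $\Gamma$ and ends at no less than $-\Gamma\log(T)/\Lambda\ge-\Gamma$. By \eqref{eq:lifts}, the lifts increase it by at most $\Gamma$ in total. Hence
\[
\frac{\Gamma H}{2}\le3\Gamma+\sum_{E\text{ complete}}w_EY_E+6\eps Q\le3\Gamma+Z+2Q'+6\eps Q,
\]
where the second step uses \eqref{eq:range}. Substituting \eqref{eq:Qprime} and rearranging yields $\Gamma H\le16\Gamma+4Z+24\eps Q$. By \eqref{eq:Qprime} and \eqref{eq:height}, the left-hand side in the lemma is at most $\Gamma(\log K+2+3H)$, and the claim follows.
\end{proof}

Next we condition on the entire run of the ladder, that is, on $\cF_{T+1}$. The gain of the duels relative to $q_t$ in the phase is
\[
G=\sum_t(1-c_t)\big(m_t-\bE[\ell_{t,A_t}\mid\cF_{T+1}]\big).
\]
For an epoch $E$ of arm $i$, let $X_E=\sum_{t\in E}(1-c_t)(m_t-\ell_{t,i})$ be the advantage of the arm in the rounds given to the duels, and let $M_E=Y_E-2X_E$.

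\begin{lemma}[Gain of the duels]\label{lem:gain}
In every phase,
\[
G\ge\frac Q8-\eps(Q+Q')-\frac1{5r}\sum_Ew_EM_E^2-\frac2r\sum_t(1+\tau_t)m_t .
\]
\end{lemma}

\begin{proof}
Given $\cF_{T+1}$, the coins, the epochs and the distributions $q_t$ are fixed. The randomness used to select and run the duels is independent of $\cF_{T+1}$.

Each non-empty epoch $E$ gets a duel with conditional probability $w_E$. This follows by induction on its first round $t$. At most one duel runs at a time, so the probability that none of the continuing epochs has a duel in round $t$ is $1-W^{\rm old}$. In that case $E$ is selected with probability $w_E/(1-W^{\rm old})$. These selection probabilities are valid because the total weight is at most one.

Suppose that an epoch $E$ of arm $i$ is selected. Condition also on the fresh draws from $q_t$, apply Lemma~\ref{lem:duel} with $S=\{t\in E:c_t=0\}$, and average over the draws. The expected loss of the duel is at most
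\[
\sum_{t\in E}(1-c_t)m_t-X_E^++r+\frac1r\sum_{t\in E}(1+\tau_t)(\ell_{t,i}+m_t).
\]
When no duel is running, the expected loss in a round with $c_t=0$ is $m_t$. Using $r\le\eps\Delta_E$ and $\sum_iw_{t,i}(\ell_{t,i}+m_t)\le2m_t$, we obtain
\[
G\ge\sum_Ew_EX_E^+-\eps(Q+Q')-\frac2r\sum_t(1+\tau_t)m_t .
\]
Since $\sum_iw_{t,i}(m_t-\ell_{t,i})=0$ in every round, we have $\sum_Ew_EX_E=0$. Hence $\sum_Ew_EX_E^+=\frac12\sum_Ew_E|X_E|$. For a complete epoch, \eqref{eq:steps} gives $|Y_E|\ge\frac34\Delta_E$. Together with $|M_E|\le\Delta_E/4+M_E^2/\Delta_E$, this implies
\[
\frac{|X_E|}2\ge\frac{|Y_E|-|M_E|}4\ge\frac{\Delta_E}8-\frac{M_E^2}{4\Delta_E}\ge\frac{\Delta_E}8-\frac{M_E^2}{5r}.
\]
For the other epochs we use $|X_E|\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A^\star$ be an arm with total loss $L^\star$. The rounds $t\ge\zeta$ contribute at most $T\,\bP(\zeta\le T)\le1$ to the regret. Both $c_t\ell_{t,B_t}+(1-c_t)m_t$ and $b_t$ have conditional mean $m_t$ given $\cF_t$, and $\{t<\zeta\}\in\cF_t$. Therefore
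\[
R_T\le1+\bE\sum_{\text{phases}}\Big(\sum_t(b_t-\ell_{t,A^\star})-G\Big).
\]
We apply Lemmas~\ref{lem:ladder} and~\ref{lem:gain}. The terms in $Q'$ cancel, and the coefficient of $Q$ is $73\eps-1/8<0$. By \eqref{eq:Z}, the sum of $Z$ over all phases has mean zero. Thus
\begin{equation}\label{eq:combined}
R_T\le1+\bE\sum_{\text{phases}}\Big(\Gamma(\log K+50)+\frac1{5r}\sum_Ew_EM_E^2+\frac2r\sum_t(1+\tau_t)m_t\Big).
\end{equation}

For an epoch of arm $i$ we have $M_E=\sum_{t\in E}\mu_{t,i}$, where $\mu_{t,i}=2\ell_{t,B_t}-\ell_{t,i}$ if $c_t=1$ and $\mu_{t,i}=\ell_{t,i}-2m_t$ if $c_t=0$. So $\bE[\mu_{t,i}\mid\cF_t]=0$ and $\bE[\mu_{t,i}^2\mid\cF_t]\le4m_t+\ell_{t,i}$. Now expand $M_E^2$. The cross terms have mean zero, because $\mathbb{I}[t<\zeta]\,w_{t,i}/r_t$ and the first round of the epoch containing $t$ are $\cF_t$-measurable. It follows that
\[
\bE\sum_{\text{phases}}\frac1{5r}\sum_Ew_EM_E^2\le\bE\sum_{t<\zeta}\frac{m_t}{r_t}.
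\]
Hence the last two terms of \eqref{eq:combined} contribute at most
\[
3\,\bE\sum_{t<\zeta}\frac{(1+\tau_t)m_t}{r_t}=3\,\bE\sum_{t<\zeta}\frac{(1+\tau_t)b_t}{r_t}.
\]

Since $\tau_t\le\tau_{t-1}+1$, the doubling rule ensures that $\tau_t\le r_t$ for all $t$. Let $t'$ be the last round of a phase with scale $r$. The rounds of $O_{t'}\cup\{t'\}$ contribute at most $2(1+r)^2\le8r^2$ to the sum of $(1+\tau_t)b_t$ over the phase. If the phase has any other rounds, then no new phase was started in round $t'$, so these rounds contribute at most $\hat V_{t'}\le r^2\log K$. Altogether, the bound for a phase is $Cr\log K$. The scales form a geometric sequence, and therefore
\begin{equation}\label{eq:scale}
R_T\le C\,\bE[r_{\zeta-1}]\log K .
\end{equation}

It remains to bound the last scale. Suppose that the scale $r$ is doubled in a round $t<\zeta$. If the reason is $\sum_i\theta_i>1/\Lambda$, then Lemma~\ref{lem:accuracy}(b) gives
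\[
\frac1\Lambda<\frac{4\Lambda}{r^2}\sum_{i:\sigma_i>r}\max\{r,P_i\},
\]
so $r\le\tilde\rho$. Otherwise $r<\tau^\star$ or $r^2\log K<V$, where $V=\sum_{t=1}^T(1+\tau_t)b_t$. By \eqref{eq:scale} and Jensen's inequality,
\[
R_T\le C\sqrt{\bE[V]\log K}+C(1+\tau^\star+\tilde\rho)\log K .
\]
We have $\bE[V]\le T+D$. Since $b_t\le2\ell_{t,A_t}$, we also have $\bE[V]\le2(1+\tau^\star)(L^\star+R_T)$. If $R_T>0$, we substitute this and use $\sqrt{xR_T}\le(x+R_T)/2$ to obtain the bound in terms of $L^\star$.

Finally, we prove \eqref{eq:rhotilde}. For $r\ge\max_i\sigma_i$ the sum in the definition of $\tilde\rho$ is empty. For $r\ge2\Lambda\rho$ it is at most $\sum_{i:\sigma_i>\rho}\sigma_i\le\rho^2$. For every $r$ it is at most $Kr+\sum_iP_i$, and $r^2\ge xr+y^2$ whenever $x,y\ge0$ and $r\ge x+y$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first show that $\rho$ is unavoidable for each individual schedule, even if the backlogs of different arms peak at different times. The proof is a standard change of measure \citep{ACFS02}, with gaps that depend on the arm as in \citet{L15}.

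\begin{theorem}\label{thm:lower}
For every schedule, $R_T^\star\ge\rho/16$.
\end{theorem}

\begin{proof}
We may assume that the learner sees its own loss immediately. Fix $0<r<\rho$ and let $J=\{i:\sigma_i>r\}$, so that $\sum_{i\in J}\sigma_i>r^2$. If $J=[K]$, remove from $J$ an arm with the smallest $\sigma_i$. Now some arm lies outside $J$, and $\sum_{i\in J}\sigma_i>r^2/2$. For $i\in J$, choose $t_i$ such that $S_i=O_{t_i,i}$ has $\sigma_i$ elements. Let $\delta_i=r/(4\sigma_i)<1/4$, and let $N_i$ be the number of rounds of $S_i$ in which arm $i$ is played.

We use independent Bernoulli losses. Under $\bP_0$, the mean of $\ell_{t,i}$ is $1/2+\delta_i$ if $i\in J$ and $t\in S_i$, and it is $1/2$ otherwise. The law $\bP_i$ differs from $\bP_0$ only in that arm $i$ has mean $1/2-\delta_i$ on $S_i$.

Under $\bP_0$, the regret against an arm outside $J$ is $\sum_{i\in J}\delta_i\bE_0[N_i]$. If this exceeds $r/16$, we are done. Otherwise, since $\sum_{i\in J}1/\delta_i>2r$, some $i\in J$ satisfies both
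\[
\delta_i^2\,\bE_0[N_i]\le1/32\qquad\text{and}\qquad\delta_i\,\bE_0[N_i]\le r/16 .
\]
The count $N_i$ is determined by the history up to the end of round $t_i-1$. This history contains no report on $\ell_{s,i}$ with $s\in S_i$. By the chain rule, the relative entropy between its laws under $\bP_0$ and $\bP_i$ is
\[
\bE_0[N_i]\cdot2\delta_i\log\frac{1+2\delta_i}{1-2\delta_i}\le16\,\delta_i^2\,\bE_0[N_i]\le\frac12 .
\]
Pinsker's inequality gives $\bE_i[N_i]\le\bE_0[N_i]+\sigma_i/2$. Hence the regret against arm $i$ under $\bP_i$ is at least
\[
\delta_i(\sigma_i-\bE_i[N_i])\ge r/8-r/16=r/16 .
\]
In either case, some fixed loss sequence forces regret at least $r/16$. Now let $r$ increase to $\rho$.
\end{proof}

Together with Theorem~\ref{thm:main}, this gives the characterization announced in the introduction. The case $d=0$ places no restriction on the reports.

\begin{corollary}[Minimax regret of every schedule of reports]\label{cor:minimax}
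Suppose that all own delays equal an integer $d\ge0$ and that all report delays are at least $d$. Then
\[
c\Big(\min\big\{T,\sqrt{(d+1)T\log K}\big\}+\rho\Big)\le R_T^\star\le C\Big(\sqrt{(d+1)T\log K}+\rho\log(K)\log(KT)\Big).
\]
\ladder{} attains the upper bound without knowing the schedule.
\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:main} with $D\le dT$, $\tau^\star\le d$ and $\tilde\rho\le2\Lambda\rho$. The term $(d+1)\log K$ is at most $\sqrt{(d+1)T\log K}$ unless the latter exceeds $T$, in which case the bound is trivial.

For the lower bound, we combine Theorem~\ref{thm:lower} with the block construction of \citet{WO02}. Let $k=\min\{d+1,T\}$. On each of $n=\lfloor T/k\rfloor$ blocks of length $k$, give each arm a constant loss that is an independent fair bit, and set the remaining losses to zero. No feedback from a block arrives in time to be used within it. So the expected regret is $k$ times that of prediction with $K$ experts on $n$ rounds of fair bits, which is well known to be at least $c\min\{n,\sqrt{n\log K}\}$.
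\end{proof}

A duel stays with one arm for many rounds, and an adversary that sees the learner's actions can react to this. The next result shows that no other method avoids the difficulty.

\begin{theorem}\label{thm:adaptive}
Let $d_t=0$ and $d_{t,i}=d$ for all $t$ and $i$, and let $k=\min\{d+1,\lceil K/2\rceil,T\}$. There is a randomized adversary, whose losses depend on the learner's past actions, such that every algorithm satisfies
\[
\bE\Big[\sum_{t=1}^T\ell_{t,A_t}-\min_i\sum_{t=1}^T\ell_{t,i}\Big]\ge\frac{\sqrt{kT}}{28}.
\]
\end{theorem}

\begin{proof}
Form $n=\lfloor T/k\rfloor$ blocks of length $k$, and draw independent uniform signs $\xi_{j,i}$ for $j\in[n]$ and $i<K$. In block $j$, arm $i<K$ has loss $(1+\xi_{j,i})/2$ in every round such that the arm has not been played earlier in the block. Let $N_{j,i}$ be the number of these rounds. All other losses, including all losses of arm $K$, equal $1/2$.

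No report from a block arrives in time to be used within it, so the learner has no information about $\xi_{j,i}$ when it first plays $i$ in block $j$. Its expected loss is therefore $T/2$. For the same reason, $\xi_{j,i}$ is independent of $N_{j,i}$ and the earlier blocks. Thus $U_i=\sum_j\xi_{j,i}N_{j,i}$ has conditionally symmetric increments bounded by $k$. It follows that $\bE[U_i]=0$, $\bE[U_i^2]=\sum_j\bE[N_{j,i}^2]$ and $\bE[U_i^4]\le3n^2k^4$.

In each block, at least $K-k\ge(K-1)/2$ of the arms $i<K$ have $N_{j,i}=k$. So some $i<K$ has $\bE[U_i^2]\ge nk^2/2$, and H\"older's inequality gives
\[
\bE|U_i|\ge\frac{\bE[U_i^2]^{3/2}}{\bE[U_i^4]^{1/2}}\ge k\sqrt{n/24}\ge\sqrt{kT/48}.
\]
Arm $i$ has total loss $(T+U_i)/2$. The expected regret against the better of arms $i$ and $K$ is therefore $\bE|U_i|/4\ge\sqrt{kT}/28$.
\end{proof}

Up to logarithmic factors, this rate is attained by using only the bandit feedback \citep{ACFS02} or only the reports \citep{WO02}. For $K=d=\sqrt T$, the minimax regret is thus of order $\sqrt T$ against an oblivious adversary and $T^{3/4}$ against an adaptive one, again up to logarithmic factors.

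\section{Conclusions}

Against an oblivious adversary, a learner that promptly sees its own loss pays for late reports only through their peak backlogs. The regret is then $\sqrt T+\rho$ up to logarithmic factors for every schedule of reports, and one algorithm achieves this while also adapting to the losses.

Several questions remain. Our upper and lower bounds differ by a factor $\log(K)\log(KT)$ in the term $\rho$, and the constant in Theorem~\ref{thm:main}, unlike that in Theorem~\ref{thm:pair}, is very large. The upper bound allows arbitrary own delays, but we have matched it only when they are constant. Our guarantees hold in expectation. By Theorem~\ref{thm:adaptive}, a high-probability version would need an argument that does not extend to adaptive adversaries. Finally, we have not treated reports whose content or delay depends on the action played.

\begin{thebibliography}{99}

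\bibitem[Audibert and Bubeck(2009)]{AB09}
J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Auer et~al.(2002)]{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Bar-On and Mansour(2019)]{BM19}
Y.~Bar-On and Y.~Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. In \emph{NeurIPS}, 2019.

\bibitem[Bhaskara et~al.(2023)]{BGIKM23}
A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, and K.~Munagala. Online learning and bandits with queried hints. In \emph{ITCS}, 2023.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.

\bibitem[Cesa-Bianchi et~al.(2019)]{CGM19}
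N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour. Delay and cooperation in nonstochastic bandits. \emph{Journal of Machine Learning Research}, 20(17):1--38, 2019.

\bibitem[Even-Dar et~al.(2008)]{EKMW08}
E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72:21--37, 2008.

\bibitem[Foster et~al.(2016)]{FLLST16}
D.~J. Foster, Z.~Li, T.~Lykouris, K.~Sridharan, and \'E.~Tardos. Learning in games: Robustness of fast convergence. In \emph{NeurIPS}, 2016.

\bibitem[Geulen et~al.(2010)]{GVW10}
S.~Geulen, B.~V\"ocking, and M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In \emph{COLT}, 2010.

\bibitem[Gy\"orgy and Joulani(2020)]{GJ20}
A.~Gy\"orgy and P.~Joulani. Adapting to delays and data in adversarial multi-armed bandits. arXiv:2010.06022, 2020.

\bibitem[Joulani et~al.(2013)]{JGS13}
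P.~Joulani, A.~Gy\"orgy, and Cs.~Szepesv\'ari. Online learning under delayed feedback. In \emph{ICML}, 2013.

\bibitem[Lattimore(2015)]{L15}
T.~Lattimore. The Pareto regret frontier for bandits. In \emph{NeurIPS}, 2015.

\bibitem[Mannor and Shamir(2011)]{MS11}
S.~Mannor and O.~Shamir. From bandits to experts: On the value of side-observations. In \emph{NeurIPS}, 2011.

\bibitem[Ryabchenko et~al.(2026)]{RAR26}
A.~Ryabchenko, I.~Attias, and D.~M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

\bibitem[Thune et~al.(2019)]{TCS19}
T.~S. Thune, N.~Cesa-Bianchi, and Y.~Seldin. Nonstochastic multiarmed bandits with unrestricted delays. In \emph{NeurIPS}, 2019.

\bibitem[van~der Hoeven and Cesa-Bianchi(2022)]{HC22}
D.~van~der Hoeven and N.~Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. In \emph{AISTATS}, 2022.

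\bibitem[van~der Hoeven et~al.(2023)]{HZLRC23}
D.~van~der Hoeven, L.~Zierahn, T.~Lancewicki, A.~Rosenberg, and N.~Cesa-Bianchi. A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. In \emph{COLT}, 2023.

\bibitem[Weinberger and Ordentlich(2002)]{WO02}
M.~J. Weinberger and E.~Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 48(7):1959--1976, 2002.

\bibitem[Zimmert and Seldin(2020)]{ZS20}
J.~Zimmert and Y.~Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. In \emph{AISTATS}, 2020.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:duel}}\label{app:duel}

\begin{proof}
Let $F(x)=-\gamma^{-1}\log\big((e^{-\gamma x_1}+e^{-\gamma x_2})/2\big)$. This function is concave, $F(0)=0$, and $F(x)\le\min\{x_1,x_2\}+\log(2)/\gamma$. For $t\in S$, put $\tilde p_t=\nabla F\big(\sum_{s\in S,\,s\le t}\hat a_s\big)$. By concavity, $\tilde p_t^\top\hat a_t$ is at most the increase of $F$ caused by adding $\hat a_t$ to the earlier estimates. Telescoping and Jensen's inequality give
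\[
\bE\sum_{t\in S}\tilde p_t^\top\hat a_t\le\bE\,F\Big(\sum_{t\in S}\hat a_t\Big)\le F(\bar a).
\]
The estimates are non-negative, so the normalizing constant of the exponential weights $\tilde p_t$ is at most that of $p_t$. With $e^{-x}\ge1-x$, this gives
\[
\frac{\tilde p_{t,j}}{p_{t,j}}\ge1-\gamma\sum_{s\in(S\cap O_t)\cup\{t\}}\hat a_{s,j}.
\]
Since $p_{t,j}\hat a_{t,j}\le a_{t,j}$ and $\bE[\hat a_{s,j}]\le1$, we get $\bE[(p_{t,j}-\tilde p_{t,j})\hat a_{t,j}]\le\gamma(1+\tau_t)a_{t,j}$. The loss of the duel in round $t$ equals $p_t^\top\hat a_t$, so summing over $t$ and $j$ proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:accuracy}}\label{app:accuracy}

\begin{proof}
We use the following form of the Chernoff bound. Let $\Sigma$ be a sum of adapted $[0,1]$-valued random variables whose conditional means are deterministic and sum to $\mu$. Then
\begin{equation}\label{eq:chernoff}
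\bP\big(|\sqrt\Sigma-\sqrt\mu|>\sqrt\Lambda\big)\le2e^{-\Lambda}.
\end{equation}
This is trivial for $\mu=0$. Otherwise, $\bE[e^{\alpha\Sigma}]\le\exp((e^\alpha-1)\mu)$ for all real $\alpha$, so the tail beyond $x$, on either side of $\mu$, has probability at most $\exp(-(x\log(x/\mu)-x+\mu))$. Applying $\log y\le y-1$ to $y=\sqrt{\mu/x}$ shows that $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$, which gives \eqref{eq:chernoff}.

Fix an arm $i$ and rounds $u<t\le T$. The set $S=([u,t)\cap O_{t,i})\setminus O_t$ and the sum $P=\sum_{s\in S}\ell_{s,i}$ are deterministic, and $P\le P_i$. Condition on $\cF_u$, which determines $w=w_{u,i}$. For $s\in S$, let $x_s=\hell_{s,i}$ if $q_{s,i}\ge w$, and let $x_s=\ell_{s,i}$ otherwise. Then $x_s\in[0,2/w]$ and $\bE[x_s\mid\cF_s]=\ell_{s,i}$, so \eqref{eq:chernoff} applies to $\Sigma=\frac w2\sum_{s\in S}x_s$.

Suppose that at the beginning of round $t$ the arm is heavy and its current epoch began in round $u$. The total weight is at most one in every round, so $q_{s,i}\ge w$ for all $s\in S$, and therefore $\hat P_i=\sum_{s\in S}x_s$. Outside an event of probability $2e^{-\Lambda}$ we then have
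\begin{equation}\label{eq:sqrt}
\Big|\sqrt{\hat P_i}-\sqrt P\Big|\le\sqrt\beta,\qquad\text{where }\beta=2\Lambda/w .
\end{equation}
Let $\zeta$ be the first round at the beginning of which \eqref{eq:sqrt} fails for some heavy arm, and let $\zeta=T+1$ if there is no such round. Then $\{t<\zeta\}\in\cF_t$, and a union bound over $(i,u,t)$ gives $\bP(\zeta\le T)\le2KT^2e^{-\Lambda}\le1/T$.

Now let $1<t<\zeta$, and first consider a light arm. If it raises no alarm and $\tau_t\le r$, then
\[
|\hat Y_i-Y_i|\le2\tau_t+|O_{t,i}|\le3r\le\eps\Delta_i .
\]
If it raises an alarm, then $\sigma_i\ge|O_{t,i}|>r$ and $2\max\{v_i,\Lambda/r\}\le4\Lambda/r$.

For a heavy arm, put $\kappa=rv_i/(2\Lambda)\ge1$. Then $\beta=rg_i/\kappa$, and the alarm is raised exactly when $\hat P_i>4rg_i\kappa$. If there is no alarm, \eqref{eq:sqrt} gives
\[
|\hat P_i-P|\le\sqrt\beta\Big(2\sqrt{\hat P_i}+\sqrt\beta\Big)\le5rg_i .
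\]
The rounds in $O_t$ add at most $3\tau_t$ to the error. So if $\tau_t\le r$, then $|\hat Y_i-Y_i|\le8rg_i=\eps\Delta_i$. If there is an alarm, \eqref{eq:sqrt} gives
\[
\sqrt P>2\sqrt{rg_i\kappa}-\sqrt{rg_i/\kappa}\ge\sqrt{r\kappa}.
\]
Hence $\sigma_i\ge P_i>r\kappa\ge r$, and $2\max\{v_i,\Lambda/r\}=4\Lambda\kappa/r\le4\Lambda P_i/r^2$.
\end{proof}

\end{document}
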